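\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Decidability of Existential Monadic Logic and of Clark's Completion
over a Group That Is Not Virtually Free}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clark's completion semantics is decidable for monadic programs because monadic
terms form trees, to which Rabin's theorem applies. If terms are identified by
the relations of a finitely generated group, this argument is available only
when the group is virtually free. We show that decidability reaches further. We
give an explicit infinite presentation of a two-generator group that is not
virtually free, but whose Cayley graph has a decidable existential monadic
second order theory. Modulo the relations of this group and the corresponding
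freeness axioms, satisfiability of monadic first-order formulas with equality is
decidable, and so is the completion semantics of monadic programs. This holds
both for arbitrary models and for Herbrand models. With one alternation of set
quantifiers, only virtually free groups have a decidable theory.
\end{abstract}

\noindent{\bf Keywords:} monadic programs, Clark's completion, monadic second
order logic, Cayley graphs, decidability

\section{Introduction}

Haykazyan \cite{haykazyan} proved that satisfiability of monadic formulas with
equality is decidable over the models of Clark's equational theory, and deduced
that the completion semantics \cite{clark} of monadic programs is decidable.
Without Clark's axioms, two unary functional symbols already make satisfiability
undecidable \cite{gurevich}. The proof in \cite{haykazyan} interprets the models
in Rabin's logic $SnS$ \cite{rabin}. This raises the question whether
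resemblance to a tree is the only possible reason for decidability.

The question becomes precise for programs modulo a set of equations \cite{jlm}.
Suppose that the equations present a group, so that ground terms form its Cayley
graph. The monadic second order theory of this graph is decidable if the group
is virtually free \cite{ms}, and undecidable otherwise \cite{kl}. However, the
satisfiability of a monadic formula is an {\em existential} second order
statement. We prove that for such statements the characterisation fails. Put
\begin{equation}\label{eq:words}
M_n=(4^{3^n})!,\qquad a_{n+2}=(a_na_{n+1}^2)^{M_n}\qquad(n\ge 0),
\end{equation}
so that each $a_n$ is a word in $a_0,a_1$, and let
\begin{equation}\label{eq:group}
G_0=\langle a_0,a_1\mid a_0^2=a_1^4=a_2^4=a_3^4=\dots=1\rangle .
\end{equation}
Our main result is that $G_0$ is not virtually free and the existential monadic
second order theory of its Cayley graph is decidable. The decidability results
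of \cite{haykazyan} hold modulo the relations of $G_0$, and they hold for
Herbrand models too. We also check that the characterisation by virtual freeness
returns as soon as one alternation of set quantifiers is allowed.

The closest earlier work concerns tiling problems. Ballier and Stein \cite{bs}
conjectured that only virtually free groups have a decidable domino problem, and
Bitar \cite{bitar} stated the same conjecture for tilings with a prescribed tile
at the origin. Bartholdi and Salo \cite{snakes} constructed a group that is not
virtually free and has a decidable snake problem, in which only a path is tiled.
They predicted a similar example for the domino problem. For graphs that need
not be Cayley graphs, Salo observed that sufficiently sparse grid minors are
compatible with a decidable domino problem, see \cite{bartholdi}.

Both domino problems are expressed by existential monadic sentences, so both
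conjectures fail for $G_0$. But they form a small part of the logic. A tiling of
a quotient group lifts to the group itself. This is false for statements such as
``exactly one element is red'', which arise already in the completion
$\forall x(p(x)\leftrightarrow x=c)$ of the single fact $p(c)$. A general
formula can demand any finite number of unique elements at unspecified places,
and these can together separate the graph. Much of our proof is concerned with
controlling them.

Section 2 fixes the terminology. Section 3 describes the group and the graphs
attached to it. In Section 4 we solve a colouring problem on these graphs, from
which the main theorem is derived in Section 5. Section 6 lists some questions.

\section{Preliminaries}

A {\em monadic language} $\cal L$ consists of finitely many constants, unary
functional symbols and unary predicate symbols. Formulas may use equality, which
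is always interpreted as identity. For a general program $P$, let
$c_{\cal L}(P)$ be the set of completed definitions of the predicate symbols, as
in \cite{clark, haykazyan}. We only need to know that it is a finite set of
sentences computable from $P$, and that a query is a sentence.

Let $G$ be a group with a finite set that generates it as a monoid. We say that
$\cal L$ is a language {\em over} $G$ if its functional symbols are these
generators. For a word $w$, let $x\cdot w$ be the term that applies the letters
of $w$ to $x$ from left to right. In the spirit of \cite{jlm}, Clark's
equational theory is replaced by the theory $CET_{\cal L}(G)$ with the axioms
\begin{itemize}
\item $\forall x\,(x\cdot w=x)$, for each word $w$ equal to $1$ in $G$;
\item $\forall x\,(x\cdot w\ne x)$, for each other word $w$;
\item $c\cdot w\ne d$, for each word $w$ and distinct constants $c,d$.
\end{itemize}
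Put $comp_{\cal L}(P,G)=c_{\cal L}(P)\cup CET_{\cal L}(G)$. The {\em Cayley
graph} is the set $G$ with the right multiplications by the generators. The
axioms say that $G$ acts freely. So a model is a disjoint union of copies of the
Cayley graph, with the constants in different copies and with arbitrary
predicates. It is a {\em Herbrand model} if every copy contains a constant.

A monadic second order sentence is {\em existential}, or $\Sigma_1$, if it has
the form $\exists\bar X\,F$ with $F$ first-order. It is $\Sigma_2$ if it has the
form $\exists\bar X\,\forall\bar Y\,F$. We use two known theorems. The second is
the effective form of Hanf's locality theorem.

\begin{theorem}[see \cite{ms, kl}]\label{kl}
For a finitely generated group the following are equivalent: it is virtually
free; its Cayley graph has finite tree-width; the monadic second order theory of
its Cayley graph is decidable.
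\end{theorem}

\begin{theorem}[see \cite{bk}]\label{hanf}
From a relational first-order sentence and a number $d$ one can compute a
sentence that is equivalent to it on structures of degree at most $d$, and is a
Boolean combination of statements ``at least $i$ elements have an
$r$-neighbourhood isomorphic to $\tau$''.
\end{theorem}

We also use the normal form theorem for an amalgamated product $U*_WU'$. Its
geometric form says that the left cosets of $U$ and $U'$ are the vertices of a
tree whose edges are the left cosets of $W$, see \cite{serre}. All cosets below
are left cosets.

A walk in a graph is {\em reduced} if it never uses the same edge twice in
succession. A {\em cut} is the set of edges between a set of vertices and its
complement, and a {\em bond} is a minimal nonempty cut. A closed walk crosses
each cut an even number of times. A finite cut is a disjoint union of bonds.

\section{The Group and Its Graphs}

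The construction below is a folding sequence in the sense of Dunwoody
\cite{folding}, the method behind his inaccessible group \cite{inaccessible}. We
define finite groups $C_n\le A_n$ and elements $a_n\in A_n\setminus C_n$ such
that $|C_n|=2^n$, $|A_n|=2^{n+1}$, $a_n^4=1$, and
$$A_{n+1}=\langle a_{n+1}\rangle\rtimes C_n\quad\mbox{with $a_{n+1}$ of order
$4$.}$$
We start with $C_0=1$ and cyclic groups $A_0,A_1$ of orders $2$ and $4$.
Whenever $n$ is fixed, we abbreviate
$$\begin{array}{llll}
A=A_n,&B=A_{n+1},&B'=A_{n+2},&M=M_n,\\
a=a_n,&b=a_{n+1},&b'=a_{n+2},&C=C_n,\quad C'=C_{n+1}.
\end{array}$$

Suppose that $A,B,C$ are given. The element $z=b^2$ is central in $B$. Put
$C'=C\times\langle z\rangle$. Let $D$ be the dihedral group of order $4M$
generated by two involutions $z,z'$. Let $A$ act on $D$ so that $C$ acts
trivially and $a$ exchanges $z$ and $z'$. Put $V=V_n=D\rtimes A$, and identify
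its subgroup $C\times\langle z\rangle$ with $C'$. For $t=az$ we have
$$t^{2i}=(z'z)^ia^{2i},\qquad t^{2i+1}=(z'z)^iz'a^{2i+1}.$$
Hence $t$ has order $4M$, and $\langle t\rangle$ meets both $A$ and $C'$
trivially. Counting elements gives $V=\langle t\rangle A=\langle t\rangle C'$.
Since $4$ divides $M$, the element $b'=t^M$ equals $(z'z)^{M/2}$. It has order
$4$, commutes with $C$ and is inverted by $z$. Setting
$B'=\langle b'\rangle\rtimes C'\le V$ completes the step. Note that
$A\cap B'=C$ and $\langle t\rangle\cap B'=\langle b'\rangle$.

Let $G_n$ be the quotient of $\tilde G_n=A_n*_{C_n}A_{n+1}$ by the relations
$a_j^4=1$ for $j\ge n+2$, where these $a_j$ are defined by \eqref{eq:words}. For
$n=0$ this is the group \eqref{eq:group}. We write $H=G_{n+1}$.

\begin{proposition}\label{group}
The groups $A$ and $B$ embed in $G_n$, and $G_n=V*_{B'}H$. In this group
$A\cap B=C$ and $V\cap B=C'$. There is a retraction of $G_n$ onto $A$ that sends
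$b$ to $1$. The group $G_0$ is not virtually free.
\end{proposition}

\begin{proof}
We have $\tilde G_n=(A*_CC')*_{C'}B$ and
$A*_CC'=(\langle z\rangle*\langle z'\rangle)\rtimes A$, where $z'=aza^{-1}$. The
relation $a_{n+2}^4=1$ says $(z'z)^{2M}=1$. So it turns $\tilde G_n$ into
$$V*_{C'}B=V*_{B'}\tilde G_{n+1}.$$
Fix $l$ and impose only the relations with $j\le l$. Downward induction on $n$
shows that $A_n$ and $A_{n+1}$ remain embedded. As $l$ is arbitrary, they embed
in $G_n$, and $G_n=V*_{B'}H$ follows. Since $V\cap H=B'$, we get
$A\cap B\subseteq A\cap B'=C$. The same fact for $n+1$ gives
$V\cap B=B'\cap B=C'$.

The retraction of $\tilde G_n$ onto $A$ that kills $b$ sends $a_{n+2}$ to
$a^M=1$, and hence kills all later $a_j$. So it factors through $G_n$. Finally,
$G_0$ contains all the groups $A_n$, whereas the finite subgroups of a virtually
free group have bounded order.
\end{proof}

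Let $\Gamma_n$ be the graph whose {\em nodes} are the cosets of $B$ in $G_n$ and
whose {\em edges} are the cosets of $A$, where $gA$ joins $gB$ and $gaB$. It is
connected and $4$-regular. Let $N_n$ be the kernel of the retraction. Every edge
is $uA$ for a unique $u\in N_n$. The group $N_n$ has two orbits on nodes: the
nodes $uB$, of {\em type} $0$, and the nodes $uaB$, of {\em type} $1$. Every
edge joins nodes of different types.

We call the cosets of $V$ {\em rings} and the cosets of $H$ {\em cores}. They
are the vertices of the tree $T_n$ of $V*_{B'}H$. The following facts are
immediate from Proposition~\ref{group} and the description of $V$.
\begin{itemize}
\item A ring $gV$ traces a cycle of length $4M$ in $\Gamma_n$, with nodes
$gt^iB$ and edges $gt^iA$. Each edge lies on exactly one ring. Each node $gB$
lies on exactly two, namely $gV$ and $gbV$.
\item Each node is contained in one core. The nodes $gt^iB$ and $gt^jB$ are in
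the same core if and only if $M$ divides $i-j$.
\item Let $\Delta_n$ be the graph on the set of rings in which each node of
$\Gamma_n$ serves as an edge between its two rings. The part of $\Delta_n$
formed by the nodes in one core is a copy of $\Gamma_{n+1}$. For the core $H$,
the ring $hV$ corresponds to $hV\cap H=hB'$.
\item Since $T_n$ is a tree, each cycle of $\Delta_n$ lies in one of these
copies, and so does each path between two rings of the same copy.
\end{itemize}
Thus $\Gamma_n$ is made of long cycles, and the way they cross is described by a
tree of copies of $\Gamma_{n+1}$.

\begin{proposition}\label{girth}
A reduced walk of positive length in $\Gamma_n$ whose ends are in the same core
has length at least $M_n$. In particular $\Gamma_n$ has no cycle shorter than
$M_n$.
\end{proposition}

\begin{proof}
Divide the walk into maximal segments that follow a single ring. Let the $i$-th
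segment follow the ring $O_i$ from $x_{i-1}$ to $x_i$, and let $H_i$ be the core
of $x_i$. Then $H_0,O_1,H_1,O_2,\dots$ is a closed walk in the tree $T_n$, so it
turns back somewhere. As $O_i\ne O_{i+1}$, we have $H_{i-1}=H_i$ for some $i$.
The length of the $i$-th segment is then a positive multiple of $M$.
\end{proof}

\begin{proposition}\label{word}
The word problem of $G_n$ is decidable, uniformly in $n$.
\end{proposition}

\begin{proof}
Take a product of $l$ elements of $A\cup B$. If $l<M_n$, then by
Proposition~\ref{girth} it is trivial in $G_n$ only if it is trivial in
$\tilde G_n$, an amalgam of finite groups. Otherwise reduce it to normal form in
$V*_{B'}H$. The reduction never increases the number of letters, so it only
requires testing products of at most $l+1$ elements of $B\cup B'$ for triviality
in $H$. The recursion stops because $l+i<M_{n+i}$ for large $i$.
\end{proof}

So we can compute any finite part of $\Gamma_n$ or $\Delta_n$. We also need to
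know how a finite set separates $\Gamma_n$. For a set $X$ of nodes, let
$\equiv_X$ be the least equivalence relation on edges that relates any two edges
with a common end outside $X$. An edge is {\em at} $X$ if it has an end in $X$,
and it {\em leaves} $X$ if it has exactly one.

\begin{proposition}\label{separation}
Given $n$ and a finite connected set $X$ of nodes of $\Gamma_n$, one can compute
$\equiv_X$ on the edges at $X$.
\end{proposition}

\begin{proof}
We use recursion on $|X|$, for all $n$ at once. Suppose first that $|X|\le2$. We
claim that all edges are equivalent, apart from the edge $e$ inside $X$ when
$|X|=2$. In that case the two nodes are in different cores by
Proposition~\ref{girth}. So only the ring of $e$ passes through both, as
otherwise they would form a cycle in $\Delta_n$. Hence on each ring all edges
other than $e$ are equivalent. Further, each core contains at most one member of
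$X$, and every edge of $\Gamma_{n+1}$ lies on a cycle. So $\Delta_n$ stays
connected when the members of $X$ are deleted from its edges. This proves the
claim.

Now let $|X|\ge3$. Let $\cal X$ be the set of rings through nodes of $X$. It is
connected in $\Delta_n$ by members of $X$. For a core $H^*$, let $X^*$ be the
set of rings in $\cal X$ that meet $H^*$. This is a connected set of nodes in a
copy of $\Gamma_{n+1}$, and it is empty for all but finitely many cores. If
$H^*$ contains $s$ members of $X$, then $|X^*|\le s+1$. If $s\ge2$, then
$|X|\ge s+M-1$ by Proposition~\ref{girth}. So $|X^*|<|X|$ in every case, and we
can compute $\equiv_{X^*}$.

Rings outside $\cal X$ avoid $X$. So to find $\equiv_X$ on the finitely many
edges on rings of $\cal X$, it is enough to know the following for distinct
nodes $x,y$ on these rings: is there a walk from $x$ to $y$ using only edges of
other rings? Such a walk exists if and only if $x$ and $y$, as edges of
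$\Delta_n$, are linked by a path through rings outside $\cal X$. This path can
be closed to a cycle through $\cal X$, and so belongs to one core $H^*$. Thus
the walk exists if and only if $x$ and $y$ are in a common core $H^*$ and
$x\equiv_{X^*}y$.
\end{proof}

The next argument is the usual proof that an edge lies in only finitely many
bonds of a given size, see \cite{tw}.

\begin{corollary}\label{bonds}
Given $n$ and $j$, one can compute a bound on the distance between any two ends
of edges of a bond of $\Gamma_n$ with at most $j$ edges.
\end{corollary}

\begin{proof}
By transitivity it is enough to treat bonds containing a fixed edge $e$. Start
with $E=\{e\}$. By Proposition~\ref{separation}, applied to a connected set
containing all ends of edges of $E$, we can decide whether deleting $E$
separates the ends of $e$. If it does not and $|E|<j$, find a path between them
avoiding $E$, and branch by adding each of its edges to $E$ in turn. The search
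is finite. A bond with at most $j$ edges that contains $e$ meets every such
path. So it contains one of the separating sets found, and equals it by
minimality.
\end{proof}

\section{Colouring Puzzles}

Let $\Sigma$ be a finite nonempty set of colours. A {\em pattern} on a finite
group $U$ is a map $p:U\to\Sigma$. Its {\em translates} are the patterns
$p\cdot y:x\mapsto p(yx)$ for $y\in U$. A colouring $c:G_n\to\Sigma$ shows the
pattern $x\mapsto c(gx)$ on the coset $gU$. This is well defined up to
translation.

Let $S$ be a finite set of {\em tokens}. A {\em rule} on $U$ is a set of pairs
$(p,J)$, with $p$ a pattern on $U$ and $J\subseteq S$, that is closed under
translation of $p$. For a rule $R$, let $R^\emptyset$ consist of its pairs with
$J=\emptyset$. We identify $R^\emptyset$ with a set of patterns.

A {\em puzzle of level} $n$ is a tuple $\Pi=(\Sigma,S,R_A,R_B)$, where the
{\em edge rule} $R_A$ is a rule on $A$ and the {\em node rule} $R_B$ is a rule
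on $B$. A {\em solution} colours $G_n$ and places each token on exactly one edge
or node of $\Gamma_n$. Every edge and node must {\em obey} its rule, meaning
that its pattern and its set of tokens form a pair in the rule.

We shall move a puzzle to higher and higher levels without changing its colours.
Eventually the rings are so long that a solution can be made locally constant
outside a set of bounded size. We treat solutions of this kind first.

\subsection{Solutions with few special nodes}

The {\em value} of the edge $uA$, where $u\in N_n$, is the pattern
$x\mapsto c(ux)$. A colouring is the same thing as an assignment of values to
edges, and translation by $N_n$ moves values together with edges. A node is
{\em plain} if its four edges have the same value and there is no token on it or
on these edges. Other nodes are {\em special}. Whether a plain node obeys its
rule depends only on its type and its value. A ring is {\em plain} if all its
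nodes are, and it then has a single value.

\begin{proposition}\label{sparse}
Given a puzzle of level $n$ and $K\ge1$ with $K^2<M_n$, one can decide whether
it has a solution with at most $K$ special nodes.
\end{proposition}

\begin{proof}
A {\em piece} is defined like a solution with at most $K$ special nodes, except
that it may use only some of the tokens. Two pieces are {\em linked} if they
have plain rings of the same value. Choose $r>2M$ that also exceeds the bound of
Corollary~\ref{bonds} for $j=4K$, and put $\rho=K(2r+1)$. A piece is {\em small}
if its special nodes are within distance $\rho$ of the node $B$.

The small pieces can be listed. Let $X$ be the ball of radius $\rho+2M+2$ about
$B$. Consider the assignments of values and tokens to $X$ and the edges at $X$
such that the rules are obeyed there, the nodes of $X$ beyond distance $\rho$
are plain, at most $K$ nodes of $X$ are special, and $\equiv_X$-equivalent edges
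have equal values. We can find them by Proposition~\ref{separation}. Each has a
unique extension that is plain outside $X$. The extension obeys the rules,
because the value of an edge leaving $X$ already occurs at plain nodes of both
types. The values of its plain rings are those of the plain rings inside $X$ and
those of the edges leaving $X$.

It is therefore enough to prove the following claim. {\em The required solution
exists if and only if there is a nonempty family of at most $K$ small pieces
that use each token exactly once between them, have at most $K$ special nodes in
total, and form a connected graph under linking.}

Suppose that such a family is given. We show how to merge two linked pieces
$c_1,c_2$ with disjoint sets of tokens and with $k_1+k_2\le K$ special nodes.
After translations by $N_n$, the ring $V$ is plain in both and has the same
value $\lambda$. Removing $V$ from $T_n$ leaves $M$ branches, one for each coset
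$t^iB'$. Each node of $\Gamma_n$ belongs to one branch, and its edges belong to
that branch or lie on $V$. Each node is connected to $V$ within its branch. So
in a branch without special nodes, all edges have value $\lambda$ and there are
no tokens.

The element $t^4$ lies in $N_n$ and shifts the branches cyclically by four
places. Of the $M/4$ resulting shifts of $c_2$, at most $k_1k_2\le K^2/4<M/4$
put special nodes of $c_1$ and $c_2$ in a common branch. Choose another shift.
Use $c_2$ on the branches where it has special nodes, and $c_1$ elsewhere. The
result is a piece with $k_1+k_2$ special nodes and with the tokens of both. Every
value of a plain ring of $c_1$ or $c_2$ is still the value of a plain ring. So
we can merge the members of the family one at a time, and obtain a solution.

Conversely, let $c$ be a solution with at most $K$ special nodes. If it has
none, it is a small piece. Otherwise let $X_1,\dots,X_l$ be the connected
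components of the set of nodes within distance $r$ of a special node. Then
$l\le K$, and each $X_i$ has diameter at most $\rho$.

We show that $\equiv_{X_i}$-equivalent edges at $X_i$ have equal values. If not,
some walk leaves $X_i$ from a plain node $x$ and first returns at a plain node
$y$ of a different value. Let $W$ be the set of all plain nodes with the value
of $x$. Each edge in the cut determined by $W$ has a special end, so this cut
has at most $4K$ edges. By the choice of $r$, each of its bonds lies inside a
single $X_j$. Hence the edges of the cut that are inside $X_i$ form a disjoint
union of bonds, and every closed walk crosses them an even number of times. Now
close our walk by a path from $y$ to $x$ inside $X_i$. Since $x\in W$ and
$y\notin W$, it crosses those edges an odd number of times. This is a
contradiction.

So the restriction of $c$ to $X_i$ and the edges at $X_i$ extends to a piece
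$c_i$ that is plain outside $X_i$. A translate of $c_i$ is small. Since $r>2M$,
each edge leaving $X_i$ lies on a plain ring of $c_i$. If a component of the
complement of $X_1\cup\dots\cup X_l$ is adjacent to both $X_i$ and $X_j$, then
its value links $c_i$ and $c_j$. As $\Gamma_n$ is connected, so is the family.
\end{proof}

\subsection{Passing to the next level}

Fix a puzzle $\Pi=(\Sigma,S,R_A,R_B)$ of level $n$, and put $m=|\Sigma^B|$.
Deleting the edge $gB'$ splits $T_n$ in two. The {\em ring side} of $gB'$ is the
half containing $gV$. To {\em solve} it means to colour the union of its rings
and cores, and possibly place tokens, so that all edges on its rings and all
nodes in its cores obey the rules of $\Pi$. This union meets the union of the
other half exactly in $gB'$.

Let $Y$ be the set of pairs $(p,J)$ such that the ring side of $B'$ can be
solved with the pattern $p$ on $B'$, using exactly the tokens in $J$. This is a
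rule on $B'$. The ring sides of the cosets of $B'$ in $H$ are disjoint, and they
account for all edges and for all nodes outside $H$. Therefore
\begin{equation}\label{eq:next}
\mbox{$\Pi$ is solvable if and only if $(\Sigma,S,R_B,Y)$ is,}
\end{equation}
where the latter puzzle has level $n+1$.

To compute $Y$ we start from a finite approximation. Consider the rings reached
from $V$ by paths in $\Delta_n$ of length at most $m$ that use none of the four
nodes $b'^iB$. Take the edges on these rings, and the nodes on them other than
those four. They all belong to the ring side of $B'$. Let $Z_0$ be the set of
patterns on $B'$ that extend to a colouring in which these edges and nodes obey
the rules without tokens. Then $Z_0$ is a rule that we can compute, and
$Y^\emptyset\subseteq Z_0$.

A puzzle $(\Sigma,S',R,Z)$ of level $n+1$ is {\em derived} from $\Pi$ if
$$|S'|\le|S|+1,\qquad R^\emptyset=R_B^\emptyset,\qquad
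Y^\emptyset\subseteq Z^\emptyset\subseteq Z_0 .$$

\begin{proposition}\label{reduction}
There is an algorithm that decides whether a puzzle $\Pi$ is solvable by asking
finitely many questions about the solvability of puzzles derived from $\Pi$.
\end{proposition}

\begin{proof}
For a rule $Z$ on $B'$, let $\Psi(Z)$ be the set of pairs $(p,J)$ with the
following property. One can colour $H$ with the pattern $p$ on $B'$, and place
the tokens of $J$ on the cosets of $B$ and the nontrivial cosets of $B'$, so
that the former obey $R_B$ and the latter obey $Z$. Define $\Theta(Z)$ in the
same way with $V,A,R_A$ in place of $H,B,R_B$. The operator
$\Phi=\Theta\circ\Psi$ on rules is monotone. The ring side of $B'$ consists of
$V$, the adjacent cores other than $H$, and the ring sides attached to these
cores. So $\Phi(Y)=Y$ and $Y^\emptyset\subseteq\Phi(Y^\emptyset)$.

Since $V$ is finite, $\Theta$ is computable. Whether $(p,J)\in\Psi(Z)$ is a
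puzzle of level $n+1$ with tokens $J\cup\{*\}$. Its rules are $R_B$ and $Z$
restricted to subsets of $J$, with the pairs $(p\cdot y,\{*\})$ for $y\in B'$
added to the node rule. Indeed, a solution can be translated so that $*$ lies on
$B'$ and the pattern there is $p$. This puzzle is derived from $\Pi$ whenever
$Y^\emptyset\subseteq Z^\emptyset\subseteq Z_0$.

Compute $Z_{i+1}=Z_i\cap\Phi(Z_i)$ until the sequence stabilises. All its terms
lie between $Y^\emptyset$ and $Z_0$. The last term $Z$ satisfies
$Z\subseteq\Phi(Z)$. Starting from any pattern in $Z$, we can therefore solve
the ring side without tokens, working outwards along $T_n$. So $Z=Y^\emptyset$.

Next compute the increasing sequence $Y_0=Y^\emptyset$, $Y_{i+1}=\Phi(Y_i)$
until it stabilises. Its terms are contained in $Y$, so
$Y_i^\emptyset=Y^\emptyset$. By induction, $Y_i$ contains every pair with a
witness whose tokens are at distance less than $2i$ from $V$ in $T_n$. There are
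only finitely many tokens, so the last term is $Y$. Now apply \eqref{eq:next}.
\end{proof}

\subsection{Smoothing solutions}

We keep $\Pi$ and $m$ as above. For $k\ge1$ put
$$L=2m(k^2+1),\qquad K=k\cdot4^L,$$
and consider the conditions
\begin{equation}\label{eq:large}
(m+2)!\mbox{ divides }M_n,\qquad K^2<M_{n+1}.
\end{equation}

\begin{proposition}\label{smooth}
Assume \eqref{eq:large}. If a puzzle derived from $\Pi$ has at most $k$ tokens
and is solvable, then it has a solution with at most $K$ special nodes.
\end{proposition}

\begin{proof}
{\em Step 1: walks of states.} Call the $m$ patterns on $B$ {\em states}. Under
a colouring $c$, an element $g$ has the state $s(g):x\mapsto c(gx)$, and
$s(gy)=s(g)\cdot y$ for $y\in B$. Write $\sigma\to\tau$ if the pattern $p$ on
$A$ given by
$$p(x)=\sigma(x),\quad p(ax)=\tau(zx)\qquad(x\in C)$$
belongs to $R_A^\emptyset$. Since $a=tz$, an edge $gA$ without tokens obeys its
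rule if and only if $s(g)\to s(gt)$.

Let $\Omega_0=R_B^\emptyset$. Let $\Omega_{j+1}$ consist of those
$\sigma\in\Omega_j$ all of whose translates lie on closed $\to$-walks of
positive length within $\Omega_j$. These sets are closed under translation and
decrease, so they stabilise at $\Omega=\Omega_m$. For $\sigma,\tau\in\Omega$
write $\sigma\approx\tau$ if there are walks of length $M$ within $\Omega$ from
$\sigma$ to $\tau$ and from $\tau$ to $\sigma$.

A walk of length at least $m^2\,m!$ can be shortened by exactly $m!$ without
changing its ends. Indeed, it contains $m\cdot m!$ consecutive blocks of length
$m$, and each block contains a closed subwalk of positive length. Some length
$l\le m$ occurs in $m!$ of the blocks, and we delete $m!/l$ of these subwalks.
By \eqref{eq:large}, any walk whose length is a positive multiple of $M$ can
thus be shortened to length $M$. Hence $\approx$ is transitive. It is reflexive
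because each state in $\Omega$ lies on a cycle of length at most $m$. So it is
an equivalence relation. Shortening also shows that
\begin{equation}\label{eq:quarter}
\tau_i\approx\tau_{i+M}\mbox{ for every closed walk }
(\tau_i)_{i\in\mathbb Z/4M}\mbox{ within }\Omega .
\end{equation}

The values of the edges of $\Gamma_{n+1}$ are states. Let $\approx_0$ be
$\approx$, and let $\sigma\approx_1\tau$ mean $\sigma\cdot b\approx\tau\cdot b$.
Call a node of $\Gamma_{n+1}$ of type $\varepsilon$ {\em balanced} if the values
of its edges are in $\Omega$ and are $\approx_\varepsilon$-equivalent. Write the
node as $hB'$, where $h=ub^\varepsilon$ and $u\in N_{n+1}$. Its edges have the
values $s(hb'^i)\cdot b^{-\varepsilon}$. So it is balanced if and only if the
four states $s(hb'^i)$ are $\approx$-equivalent. Its pattern then belongs to the
rule $U$ consisting of the translates of the patterns
\begin{equation}\label{eq:pattern}
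b'^iy\mapsto\sigma_i(y)\quad(y\in C'),\qquad\mbox{where }
\sigma_0\approx\sigma_1\approx\sigma_2\approx\sigma_3 .
\end{equation}

{\em Step 2: the smoothing procedure.} Divide $\Omega$ into {\em classes} by the
equivalence relation generated by $\approx_0$ and $\approx_1$. Choose a
representative in each class. Every state is joined to its representative by a
chain of fewer than $m$ steps of these two kinds. Let $f_\varepsilon(\sigma)$ be
a state $\approx_\varepsilon$-equivalent to $\sigma$ with a shorter chain if
there is one, and $\sigma$ otherwise. Then $2m$ alternating applications of
$f_0$ and $f_1$, starting with either, take any state to its representative.

Let $X$ be a nonempty set of nodes of $\Gamma_{n+1}$. {\em Layer} $d$ is the set
of nodes at distance $d$ from $X$. Suppose that $r$ is a number such that
\begin{itemize}
\item[(a)] each node in the layers $r+1,\dots,r+2m$ has one edge to the previous
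layer and three to the next;
\item[(b)] a class is assigned to each edge with an end beyond layer $r$, and
the four edges of any node beyond layer $r$ have the same class;
\item[(c)] the edges between the layers $r$ and $r+1$ have values in their
classes.
\end{itemize}
Go through the layers $r+1,\dots,r+2m$ in order. If a node has type
$\varepsilon$ and its incoming edge has value $\sigma$, give its three outgoing
edges the value $f_\varepsilon(\sigma)$. Give each edge further out the
representative of its class. Then every node beyond layer $r$ is balanced. Since
types alternate along edges, every node beyond layer $r+2m$ has four edges of
the same value.

{\em Step 3: balanced nodes are allowed.} We show that $U\subseteq Y^\emptyset$.
Consider a pattern \eqref{eq:pattern}. Join $\sigma_0,\sigma_1,\sigma_2,
\sigma_3,\sigma_0$ by walks of length $M$ to form a closed walk $(\tau_i)$
within $\Omega$. Colour $V$ by $c(t^iy)=\tau_i(y)$ for $y\in C'$. Then all
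cosets of $A$ in $V$ obey $R_A$. By \eqref{eq:quarter}, all cosets of $B'$ in
$V$ have patterns in $U$. Hence $U\subseteq\Theta(U)$.

Next give the four edges $b'^iB$ of the node $B'$ of $\Gamma_{n+1}$ the values
$\sigma_i$. Apply Step 2 with $X=\{B'\}$ and $r=0$, assigning the class of
$\sigma_0$ to all edges. Condition (a) holds by Proposition~\ref{girth} and
\eqref{eq:large}. All nodes become balanced, and all values lie in
$\Omega\subseteq R_B^\emptyset$. Hence $U\subseteq\Psi(U)$. So
$U\subseteq\Phi(U)$, which gives $U\subseteq Y^\emptyset$ as in
Proposition~\ref{reduction}. Thus in a derived puzzle, a balanced node and its
edges obey the rules provided that they carry no tokens.

{\em Step 4: nodes far from tokens are balanced.} Take a solution of the derived
puzzle. Choose a nonempty set $X$ of at most $k$ nodes of $\Gamma_{n+1}$ so that
each token is on a node of $X$ or on an edge at $X$. A node without tokens has a
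pattern in $Z_0$. Extend the colouring of $H$ into the ring side of each such
node, as the definition of $Z_0$ permits.

Call a ring of $\Gamma_n$ {\em clean} if all edges and nodes on it are coloured
and have patterns in $R_A^\emptyset$ and $R_B^\emptyset$ respectively. We claim
that if all rings within distance $j$ of $gV$ in $\Delta_n$ are clean, then the
states $s(gt^i)$ form a closed walk within $\Omega_j$. For $j=0$ this follows
from the definitions. For the inductive step, let $y\in B$. The ring $gt^iyV$ is
at distance at most one from $gV$, so by induction $s(gt^i)\cdot y$ lies on a
closed walk within $\Omega_{j-1}$. Hence $s(gt^i)\in\Omega_j$.

Now let $hB'$ be a node of $\Gamma_{n+1}$ at distance more than $m+1$ from $X$.
There are no tokens on the nodes within distance $m$ of it or on their edges. A
path in $\Delta_n$ of length at most $m$ from $hV$ runs through such nodes, and
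then possibly into the ring side of the last of them. So it ends at a clean
ring. By the claim and \eqref{eq:quarter}, the node $hB'$ is balanced.

{\em Step 5: choosing where to smooth.} By Proposition~\ref{girth} and
\eqref{eq:large}, all cycles of $\Gamma_{n+1}$ are longer than $4L+2$. So
reduced walks of length at most $2L+1$ are shortest paths. Suppose that a node
in layer $d$, where $1\le d\le L$, has two edges that do not lead to the next
layer. Then there is a reduced walk of length $2d$ or $2d+1$ between two members
of $X$, and this length is their distance. So fewer than $k^2$ of the layers
$1,\dots,L$ contain such a node. Therefore (a) holds for some
$r\in\{2m,4m,\dots,2mk^2\}$.

By Step 4 all nodes beyond layer $r$ are balanced. So (b) and (c) hold if we
assign to each edge the class of its present value. Apply Step 2. By Step 3 the
result is again a solution. Its special nodes are within distance $r+2m\le L$ of
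$X$, and there are at most $k(2\cdot3^L-1)\le K$ such nodes.
\end{proof}

\begin{proposition}\label{puzzles}
It is decidable whether a puzzle of level $0$ is solvable.
\end{proposition}

\begin{proof}
Let the puzzle have colours $\Sigma$ and tokens $S$. For each $n$ put
$m=|\Sigma|^{2^{n+2}}$ and $k=|S|+n+1$, and define $L$ and $K$ as above. Since
$\log L=O(2^n)$, we can find $n$ with $4^{3^n}\ge8L$. Then $(m+2)!$ divides
$M_n$, and $M_{n+1}>2^{8L}>K^2$. So \eqref{eq:large} holds.

Apply Proposition~\ref{reduction} recursively at the levels $0,\dots,n$. Each
question that reaches level $n+1$ concerns a puzzle with at most $k$ tokens,
derived from a puzzle of level $n$ with colours $\Sigma$. By
Proposition~\ref{smooth}, it is solvable if and only if it has a solution with
at most $K$ special nodes. Proposition~\ref{sparse} decides this.
\end{proof}

\section{Decidability for Monadic Formulas and Programs}

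The elements $a_0,a_1$ have finite order, so they generate $G_0$ as a monoid. A
language over $G_0$ has these two functional symbols.

\begin{theorem}\label{main}
The group $G_0$ is not virtually free, and the existential monadic second order
theory of its Cayley graph is decidable. Moreover, given a monadic language
$\cal L$ over $G_0$ and a first-order sentence $F$ of $\cal L$ (possibly with
equality), one can decide
\begin{itemize}
\item whether $\{F\}\cup CET_{\cal L}(G_0)$ has a model;
\item whether it has a Herbrand model.
\end{itemize}
\end{theorem}

\begin{proof}
The group is not virtually free by Proposition~\ref{group}. Regard the
functional symbols as binary relations and the constants as further unary
predicates. Apply Theorem~\ref{hanf} to $F$ with $d=3$, the degree of the Cayley
graph. Let $r\ge1$ bound the radii and let $\theta\ge2$ bound the numbers $i$
that occur in the result. Let $W$ be the ball of radius $r$ in $G_0$, which we
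can compute by Proposition~\ref{word}.

The {\em view} of an element $g$ is the map that assigns to $w\in W$ the set of
predicates true at $gw$. It determines the $r$-neighbourhood of $g$. The
{\em profile} of a structure records the number of elements with each view,
truncated at $\theta$. The truth of $F$ is a computable function of the profile.

We first decide whether a given profile $\pi$ occurs on a single copy of the
Cayley graph. Form a puzzle of level $0$ whose colours are all maps from $W$ to
sets of predicates. Its rules require
$$c(g)(xw)=c(gx)(w)\qquad\mbox{for }x\in A_0\cup A_1\mbox{ and }w,xw\in W.$$
Each of these conditions concerns one coset of $A_0$ or of $A_1$. By induction
on the length of $w$ they give $c(g)(w)=c(gw)(1)$. So they hold exactly when $c$
lists the views under some interpretation of the predicates.

For each view $\tau$ introduce $\pi(\tau)$ tokens, which may be placed only on
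cosets of $A_0$. If $\pi(\tau)<\theta$, require the number of these tokens on
each coset to equal the number of its elements coloured $\tau$. If
$\pi(\tau)=\theta$, require it to be at most that number. The puzzle is solvable
if and only if $\pi$ occurs. So by Proposition~\ref{puzzles} we can list the
profiles of single copies. This decides the existential theory.

The profile of a disjoint union is the truncated sum of the profiles of its
components, and $\theta$ copies of any one profile have the same effect as more.
A profile also shows which constants occur in a component and whether they occur
exactly once. We can therefore list the profiles of all unions in which each
constant occurs exactly once and each component contains at most one constant.
These unions are the models of $CET_{\cal L}(G_0)$. Requiring exactly one
constant in each component gives the Herbrand models. In either case we evaluate
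$F$ on the listed profiles.
\end{proof}

\begin{corollary}
Given a monadic language $\cal L$ over $G_0$, a general program $P$ and a query
$Q$, one can decide whether $comp_{\cal L}(P,G_0)\models Q$ and whether
$comp_{\cal L}(P,G_0)\models\lnot Q$. The same holds if only Herbrand models are
considered.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{main} to the conjunction of $c_{\cal L}(P)$ with $\lnot Q$,
and to its conjunction with $Q$.
\end{proof}

By Theorem~\ref{kl}, the full monadic second order theory of the Cayley graph of
$G_0$ is undecidable, so this graph cannot be interpreted in $SnS$. In fact no
group that fails to be virtually free can improve on Theorem~\ref{main} in the
alternation hierarchy. This is the grid argument of Seese \cite{seese}, with the
quantifiers counted.

\begin{proposition}
The $\Sigma_2$ theory of the Cayley graph of a finitely generated group is
decidable if and only if the group is virtually free.
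\end{proposition}

\begin{proof}
One direction is contained in Theorem~\ref{kl}. If the group is not virtually
free, its Cayley graph has infinite tree-width. So its finite subgraphs have
unbounded tree-width \cite{thomassen}, and it has every finite grid as a minor
\cite{rs}.

The usual coding of halting computations shows that the following problem is
undecidable. We are given finitely many tiles, horizontal and vertical matching
relations, and three distinguished tiles. We ask for a correctly tiled finite
rectangle with these three in its lower left, lower right and upper left
corners.

Sets of directed edges of a Cayley graph can be coded by tuples of sets of
vertices. Our sentence asserts that there are an assignment of tiles to
vertices, a set of {\em inner} edges, sets of directed {\em horizontal} and
{\em vertical} edges, and sets $W_h,W_v$ of vertices, with the following
properties.
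\begin{enumerate}
\item Inner edges join equal tiles. Horizontal and vertical edges join matching
tiles.
\item No two horizontal edges have the same tail. The inner edges can be
oriented so that every vertex has outdegree at most one, and tails of horizontal
edges have outdegree zero. The same holds for vertical edges.
\item Some vertex carries the first tile. From it the second tile is reached
along inner and horizontal edges, and the third along inner and vertical edges.
\item The sets $W_h$ and $W_v$ are closed under inner edges and contain the
tails of the horizontal and the vertical edges respectively. Each vertex of
$W_h\cap W_v$ starts a closed walk that uses, apart from inner edges, a
horizontal edge, a vertical edge, a reversed horizontal edge and a reversed
vertical edge, in this order.
\end{enumerate}
A walk of one of these kinds exists if and only if all families of sets, one for
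each stage of the walk, that contain its start and are closed under its moves
also contain a permitted end. This is a universal condition. The vertex in the
third property can be given by a singleton set. So the sentence is $\Sigma_2$.

A tiled rectangle satisfies the sentence on a grid minor, with spanning trees of
the branch sets as inner edges. Conversely, suppose that the sentence holds. By
the second property, the horizontal and the vertical edges define partial
functions on the components formed by inner edges. By the fourth, these
functions commute on every component where both are defined. The third gives the
bottom row and the left column of a rectangle, and commutation fills in the
rest. The tiling is correct by the first property.
\end{proof}

\section{Conclusion}

Monadic logic with equality can be decidable over an equational theory whose
models have infinite tree-width and look the same from every point. The group
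$G_0$ contains arbitrarily large grid minors, and one alternation of set
quantifiers is enough to compute with them. An existential sentence cannot do
so, because beyond some level the rings are too long for it.

The construction depends on having infinitely many equations. We do not know
whether a finitely presented group that is not virtually free can have a
decidable existential monadic theory. We also do not know whether the stable
model semantics of monadic programs is decidable over $G_0$. It combines a guess
of sets with a least fixed point, and our smoothing procedure need not preserve
least fixed points. Finally, we have not determined the complexity of the
problems in Theorem~\ref{main}.

\begin{thebibliography}{99}

\bibitem{bs} A. Ballier and M. Stein. The domino problem on groups of polynomial
growth. {\em Groups Geom. Dyn.} 12 (2018), 93--105.

\bibitem{bartholdi} L. Bartholdi. Monadic second-order logic and the domino
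problem on self-similar graphs. arXiv:2011.02735.

\bibitem{snakes} L. Bartholdi and V. Salo. Snakes can be fooled into thinking
they live in a tree. arXiv:2409.14525.

\bibitem{bitar} N. Bitar. Contributions to the domino problem: seeding,
recurrence and satisfiability. arXiv:2312.08911.

\bibitem{bk} B. Bollig and D. Kuske. An optimal construction of Hanf sentences.
{\em J. Appl. Logic} 10 (2012), 179--186.

\bibitem{clark} K. L. Clark. Negation as failure. In {\em Logic and Data Bases},
Plenum Press, 1978, 293--322.

\bibitem{inaccessible} M. J. Dunwoody. An inaccessible group. In {\em Geometric
Group Theory, Vol. 1}, Cambridge University Press, 1993, 75--78.

\bibitem{folding} M. J. Dunwoody. Folding sequences. {\em Geom. Topol. Monogr.}
1 (1998), 139--158.

\bibitem{gurevich} Y. Gurevich. The decision problem for standard classes.
{\em J. Symbolic Logic} 41 (1976), 460--464.

\bibitem{haykazyan} L. Haykazyan. Decidability of the Clark's completion
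semantics for monadic programs and queries. arXiv:1410.6505.

\bibitem{jlm} J. Jaffar, J.-L. Lassez and M. J. Maher. A theory of complete
logic programs with equality. {\em J. Logic Programming} 1 (1984), 211--223.

\bibitem{kl} D. Kuske and M. Lohrey. Logical aspects of Cayley-graphs: the group
case. {\em Ann. Pure Appl. Logic} 131 (2005), 263--286.

\bibitem{ms} D. E. Muller and P. E. Schupp. The theory of ends, pushdown
automata, and second-order logic. {\em Theoret. Comput. Sci.} 37 (1985), 51--75.

\bibitem{rabin} M. O. Rabin. Decidability of second-order theories and automata
on infinite trees. {\em Trans. Amer. Math. Soc.} 141 (1969), 1--35.

\bibitem{rs} N. Robertson and P. D. Seymour. Graph minors V. Excluding a planar
graph. {\em J. Combin. Theory Ser. B} 41 (1986), 92--114.

\bibitem{seese} D. Seese. The structure of the models of decidable monadic
theories of graphs. {\em Ann. Pure Appl. Logic} 53 (1991), 169--195.

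\bibitem{serre} J.-P. Serre. {\em Trees}. Springer, 1980.

\bibitem{thomassen} C. Thomassen. Configurations in graphs of large minimum
degree, connectivity, or chromatic number. {\em Ann. New York Acad. Sci.} 555
(1989), 402--412.

\bibitem{tw} C. Thomassen and W. Woess. Vertex-transitive graphs and
accessibility. {\em J. Combin. Theory Ser. B} 58 (1993), 248--268.

\end{thebibliography}

\end{document}
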